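# Feedback Releases for Biological Control of Dengue Vectors: An Elementary Proof and a Sharp Condition for Larval Releases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bliman proposed in 2019 two feedback laws for replacing a wild mosquito population by a *Wolbachia*-infected one in a four-compartment model. One releases adults, the other larvae. Their analysis relied on the theory of monotone dynamical systems. We give a short, self-contained analysis based on one linear Lyapunov inequality, which handles both the extinction of the wild population and, in reciprocal variables, the establishment of the infected one. The theorem on adult releases is obtained for all the gains originally allowed and for every trajectory except the zero one, for which it fails. The theorem on larval releases turns out to be false for some admissible parameters. We prove it under an explicit inequality between the parameters, and show that this inequality is necessary. Under these respective conditions, the wild population vanishes exponentially.

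## I. Introduction

Mosquitoes of the genus *Aedes* transmit dengue less efficiently when they carry the bacterium *Wolbachia* [1], and releases of infected insects can establish the bacterium in the field [2]. This raises the control problem of deducing the release rate from estimates of the populations present.

A model for this purpose was introduced and analyzed in [3]. Bliman [4] proposed two release rules for it, which use only upper and lower bounds on the state. The main results of that report (Theorems 3 and 4) assert that each rule achieves complete infestation. Related principles have been applied to a model with insecticide resistance [5] and to the Sterile Insect Technique [6], [7]. A journal article [8] continues the subject. We were unable to consult it, and our comparisons refer to [4].

The proofs in [4] apply Kamke's comparison theorem [9] four times. They also call upon the global behavior of several nonlinear planar systems, a convergence theorem for monotone flows [10], and the list of equilibria of the model. Our aim is to do without all of these. We use a single lemma, whose proof is one differentiation, and reduce each convergence statement to it by an inequality of the type $(v-w)^2\ge0$. The argument also closes a gap in the proof for adult releases, and finds the exact range of parameters in which the statement on larval releases is true.

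Several ingredients are borrowed. The control laws, and the first step in the proof of Theorem 1 below, come from [4]. Linear Lyapunov functions are classical for positive systems. Agbo Bidi, Almeida and Coron [11] used them in place of monotonicity to prove extinction of subcritical mosquito populations, while keeping monotonicity for the supercritical case. Passing to reciprocals is Bernoulli's substitution for the logistic equation. Here it makes the supercritical case a consequence of the subcritical one.

The paper is arranged as follows. Section II recalls the model, and Section III establishes two lemmas. The main results (Theorems 1 to 3) are stated and proved in Section IV. Section V gives two numerical examples, and Section VI concludes.

**Notations.** We write $|z|_+:=\max\{z,0\}$ and $|z|_-:=\max\{-z,0\}$. Differentiated functions are locally absolutely continuous, and relations involving derivatives or inputs hold almost everywhere (a.e.). Recall that for such a function $v$, the derivative of $|v|_+$ equals $\dot v$ a.e. on $\{v>0\}$, and $0$ a.e. elsewhere. As in [4], "$f>g$ on an interval" means that $f\ge g$ there, with strict inequality on a set of positive measure.

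## II. Modeling

### A. Model equations

The letters $L$ and $A$ stand for larvae and adults, and the indices $U$ and $W$ for uninfected and infected insects. The model of [3], [4] is

$$\dot L_U=\gamma_U\mathcal R_0^U\frac{A_U^2}{A_U+A_W}-(1+L_U+L_W)L_U, \tag{1a}$$

$$\dot A_U=L_U-\gamma_UA_U, \tag{1b}$$

$$\dot L_W=\gamma_W\mathcal R_0^WA_W-(1+L_U+L_W)L_W+u_L, \tag{1c}$$

$$\dot A_W=L_W-\gamma_WA_W+u_A. \tag{1d}$$

The fraction in (1a) is set to zero when $A_U+A_W=0$. The release rates $u_L,u_A$ are nonnegative and locally integrable. A *trajectory* is a nonnegative solution $x=(L_U,A_U,L_W,A_W)$ on $[0,+\infty)$, not necessarily bounded.

### B. Hypotheses and control objective

As in [4], the mortality rates and basic offspring numbers satisfy

$$0<\gamma_U<\gamma_W,\qquad \mathcal R_0^U>\mathcal R_0^W>1, \tag{2}$$

and state estimates are available such that, at all times and for $\eta=U,W$,

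$$0\le L_\eta^-\le L_\eta\le L_\eta^+,\qquad 0\le A_\eta^-\le A_\eta\le A_\eta^+. \tag{3}$$

These may come from the interval observer of [4], but their origin plays no role.

Let $L_W^*:=\mathcal R_0^W-1$ and $A_W^*:=L_W^*/\gamma_W$. The objective, formula (12) of [4], consists of the two properties

$$\lim_{t\to+\infty}L_U(t)=\lim_{t\to+\infty}A_U(t)=0, \tag{4a}$$

$$\liminf_{t\to+\infty}L_W(t)\ge L_W^*,\qquad \liminf_{t\to+\infty}A_W(t)\ge A_W^*. \tag{4b}$$

## III. Upper and lower asymptotic estimates

All our convergence results come from the following observation.

**Lemma 1** (Decay). *Let $\gamma,k>0$, $C\ge0$ and $0\le\rho<1$. Assume that, for all large $t$, one has $0\le p\le r$, $0\le q$ and*

$$\dot p\le\rho q-r+Ce^{-kt},\qquad \dot q\le\gamma(r-q).$$

*Then $p$ and $q$ tend to zero exponentially.*

*Proof of Lemma 1.* Take $\theta\in(\rho,1)$ and $V:=p+\theta q/\gamma$. For $\delta\in(0,k)$ small enough,

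$$\dot V\le-(1-\theta)r-(\theta-\rho)q+Ce^{-kt}\le-\delta V+Ce^{-kt}.$$

Hence $e^{\delta t}V(t)$ is bounded. ∎

Applied to reciprocals, Lemma 1 gives lower bounds.

**Lemma 2** (Establishment). *Let $\gamma>0$, $\mathcal R>1$, and let $\varepsilon(t)$ be continuous and tend to zero. Assume that $L,A$ are nonnegative and not both identically zero on $[T,+\infty)$, and that on this interval*

$$\dot L\ge\gamma\mathcal RA-(1+L+\varepsilon)L,\qquad \dot A\ge L-\gamma A.$$

*Then $\liminf_{t\to+\infty}L\ge\mathcal R-1$ and $\liminf_{t\to+\infty}\gamma A\ge\mathcal R-1$.*

*Proof of Lemma 2.*

• 1. On any compact interval, for $m$ large enough, $\dot L+mL\ge\gamma\mathcal RA$ and $\dot A+mA\ge L$. So each of $L,A$, once positive, stays positive and makes the other one positive. Both are thus positive for large $t$, and we may set $v:=1/L$ and $w:=1/(\gamma A)$.

• 2. Fix $\ell\in(0,\mathcal R-1)$. For large $t$ one has $1+\varepsilon\le\mathcal R-\ell$. Since $v^2/w\ge2v-w$ and $w^2/v\ge2w-v$,

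$$\dot v\le-\mathcal R\frac{v^2}{w}+(\mathcal R-\ell)v+1\le\mathcal Rw-(\mathcal R+\ell)v+1,$$

$$\dot w\le-\gamma\frac{w^2}{v}+\gamma w\le\gamma(v-w).$$

• 3. The right-hand sides are affine and vanish at $v=w=1/\ell$. Therefore $r:=|v-1/\ell|_+$ and $q:=|w-1/\ell|_+$ satisfy

$$\dot r\le\mathcal Rq-(\mathcal R+\ell)r,\qquad \dot q\le\gamma(r-q).$$

Indeed, the first inequality follows from step 2 where $r>0$, and reads $0\le\mathcal Rq$ a.e. where $r=0$. The second is checked in the same way.

Lemma 1, with $p:=r/(\mathcal R+\ell)$, $\rho:=\mathcal R/(\mathcal R+\ell)$ and $C:=0$, shows that $r,q\to0$. Thus $\liminf L\ge\ell$ and $\liminf\gamma A\ge\ell$. Now let $\ell\to\mathcal R-1$. ∎

## IV. Feedback laws and stabilization

In this section we put $a:=\gamma_UA_U$, so that (1b) reads $\dot a=\gamma_U(L_U-a)$.

### A. Releases of adults

The first law aims at maintaining at least $k_U$ infected adults per wild adult. Given constants $k,k_U>0$, it requires that, on some interval $[T,+\infty)$,

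$$\begin{aligned}u_A\ \ge\ &k_UL_U^+-L_W^-+k_U\big(|k-\gamma_U|_+A_U^+-|k-\gamma_U|_-A_U^-\big)\\&+|\gamma_W-k|_+A_W^+-|\gamma_W-k|_-A_W^-.\end{aligned} \tag{A}$$

This is the inequality used in the proof of [4, Theorem 3]. The formula displayed in [4] has plus signs in front of the terms in $A_U^-$ and $A_W^-$. By (3) it implies (A), so both versions are covered.

**Theorem 1** (Release of adults). *Assume (2) and (3), and that (A) holds on $[T,+\infty)$ with $k>0$ and $k_U>\mathcal R_0^U-1$. Then (4a) holds, with exponential convergence. Moreover (4b) holds, unless $x\equiv0$ on $[T,+\infty)$.*

The exception is not mentioned in [4], but cannot be avoided: with zero state, input and estimates, (A) holds and (4b) does not.

*Proof of Theorem 1.*

• 1. Let $z:=k_UA_U-A_W$. By (1b) and (1d),

$$\dot z+kz=k_UL_U-L_W+k_U(k-\gamma_U)A_U+(\gamma_W-k)A_W-u_A.$$

This is nonpositive by (3) and (A). Hence $|z|_+\le Ce^{-kt}$ on $[T,+\infty)$, for some constant $C$.

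• 2. Multiplying the identity $(1+k_U)A_U=(A_U+A_W)+z$ by $A_U/(A_U+A_W)\in[0,1]$ gives

$$(1+k_U)\frac{A_U^2}{A_U+A_W}\le A_U+|z|_+, \tag{5}$$

which is also true when $A_U+A_W=0$. With $\rho:=\mathcal R_0^U/(1+k_U)<1$, equation (1a) then yields

$$\dot L_U\le\rho a-L_U+\gamma_UCe^{-kt}.$$

Lemma 1, with $p=r:=L_U$ and $q:=a$, gives (4a) with exponential convergence.

• 3. Suppose $x\not\equiv0$ on $[T,+\infty)$. If $(L_W,A_W)$ were identically zero there, Lemma 2 would apply to $(L_U,A_U)$ with $\mathcal R=\mathcal R_0^U$ and $\varepsilon=0$, contradicting (4a). So Lemma 2 applies to $(L_W,A_W)$, with $\mathcal R=\mathcal R_0^W$ and $\varepsilon=L_U$. This gives (4b). ∎

*Remark 1.* The proof in [4] passes from $\limsup z\le0$ to an eventual lower bound on the ratio $A_W/A_U$. This inference is not justified when $A_U$ may approach zero. Bliman points out the same difficulty for the Sterile Insect Technique in [7, Section IV], and overcomes it by strengthening the control law. Inequality (5) makes any bound on the ratio unnecessary, so the law can stay as it is. □

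### B. Releases of larvae

The second law compensates for the competition that infected larvae suffer from wild ones:

$$u_L>L_U^+L_W^+\quad\text{on }[T,+\infty). \tag{L}$$

Theorem 4 of [4] asserts that (L) implies (4a) and (4b). This is true exactly when

$$\sqrt{\mathcal R_0^U}<\sqrt{\mathcal R_0^W}+\sqrt{\gamma_UA_W^*}. \tag{6}$$

Both directions come from the following identity, valid for $\sigma,c>0$:

$$(s+\sigma)(s+c)=(\sqrt\sigma+\sqrt c)^2s+(s-\sqrt{\sigma c})^2. \tag{7}$$

**Theorem 2** (Release of larvae). *Assume (2), (3) and (L). Then (4b) holds. If in addition (6) is satisfied, then (4a) holds, with exponential convergence.*

*Proof of Theorem 2.*

• 1. By (3) and (L), $u_L\ge L_UL_W$, so that $\dot L_W\ge\gamma_W\mathcal R_0^WA_W-(1+L_W)L_W$ on $[T,+\infty)$. The pair $(L_W,A_W)$ is not identically zero there, since otherwise (1c) would give $u_L=0$ a.e., contrary to (L). Lemma 2, with $\varepsilon=0$, gives (4b).

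• 2. By (6), we may choose $\sigma\in(1,\mathcal R_0^W)$ and $c\in(0,\gamma_UA_W^*)$ such that

$$\rho:=\frac{\mathcal R_0^U}{(\sqrt\sigma+\sqrt c)^2}<1.$$

By (4b), one has $1+L_W\ge\sigma$ and $\gamma_UA_W\ge c$ for large $t$. Put $h(s):=(s+\sigma)s$. Identity (7) gives $\mathcal R_0^Ua\le\rho(a+\sigma)(a+c)$, so (1a) yields

$$\dot L_U\le\frac{\mathcal R_0^Ua^2}{a+c}-h(L_U)\le\rho h(a)-h(L_U).$$

Since $h$ is convex,

$$\frac{d}{dt}h(a)=\gamma_Uh'(a)(L_U-a)\le\gamma_U\big(h(L_U)-h(a)\big).$$

As $h(s)\ge s$ for $s\geq0$, Lemma 1 with $p:=L_U$, $r:=h(L_U)$ and $q:=h(a)$ gives (4a) with exponential convergence. ∎

The next result is not needed for the preceding proofs. It shows that condition (6) cannot be relaxed.

**Theorem 3** (Necessity of the condition). *Assume that (2) holds and (6) fails. Then there exist an input and a trajectory which satisfy (L), with estimates equal to the true state, and for which (4a) fails.*

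*Proof of Theorem 3.*

• 1. Let $c:=\gamma_UA_W^*$. The polynomial $(s+\mathcal R_0^W)(s+c)-\mathcal R_0^Us$ is positive at $s=0$ and, by (7), nonpositive at $s=\sqrt{\mathcal R_0^Wc}$. It thus has a root $\bar s>0$. Substitution shows that

$$\bar x:=(\bar s,\ \bar s/\gamma_U,\ L_W^*,\ A_W^*)$$

is a constant solution of (1) for $u_L=\bar sL_W^*=L_UL_W$ and $u_A=0$.

• 2. It remains to make the inequality in (L) strict on a set of positive measure. Solve (1) backwards from $\bar x$ with $u_L=L_UL_W+1$ and $u_A=0$. For small $\tau>0$, this gives a positive solution on $[0,\tau]$ with $x(\tau)=\bar x$. Continue it after $\tau$ by the constant solution of step 1. Then (L) holds with $T=0$, while $L_U(t)=\bar s$ for all $t\ge\tau$. ∎

*Remark 2.* In [4], positive equilibria of the planar comparison system are ruled out on the ground that they would give an additional equilibrium of (1). They give instead the points $\bar x$ above. These are equilibria for a *nonzero* input, so they do not contradict the analysis of the uncontrolled model. □

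## V. Numerical examples

*a) The parameters of [4].* For $\gamma_U=0.79365$, $\gamma_W=0.99207$ and $\mathcal R_0^W=34.2$, condition (6) amounts approximately to $\mathcal R_0^U<121$. The value used in [4] is $\mathcal R_0^U=45$, so Theorem 2 confirms the success of larval releases for these parameters.

*b) A failure of larval releases.* Take $\gamma_U=1$, $\gamma_W=2$, $\mathcal R_0^U=8$ and $\mathcal R_0^W=2$. Then (2) holds, while (6) would require $\mathcal R_0^U<9/2$. The state $x=(1,1,2,1)$ is a constant solution of (1) for $u_L=4$, $u_A=0$. With exact estimates, $u_L=4>2=L_U^+L_W^+$ at every instant, and yet the wild population persists.

## VI. Concluding remarks

One linear Lyapunov inequality is enough to analyze both release laws of [4]. It is applied to the wild population directly for adult releases, and through a convex function of that population for larval releases. It is applied to the reciprocals of the infected population in both cases. No comparison system, stability analysis of equilibria or a priori bound on the trajectories is needed.

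The two laws differ in scope. The adult law succeeds for all parameters satisfying (2), on every nonzero trajectory. The larval law always establishes the infected population, but it guarantees elimination of the wild one if and only if (6) holds.
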